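# Masked Pretraining Controls the Whole Contrastive Loss: A Cube Law for Pixels and an Area Law for Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked pretraining (MPT) is often described as implicit contrastive learning. The main theorem of Zhang, Zhou, Wang and Wang (2026) supports half of this description: under an autoencoding assumption, the squared reconstruction loss bounds the alignment loss of mask-induced positive pairs. We prove that the unregularized MPT loss bounds the whole InfoNCE loss, negative pairs included, for every data distribution and every model. Their theorem follows in the zero-temperature limit. For pixel targets, a model that explains a fraction $s$ of the variance has at least as much contrastive information as the rate needed to explain a fraction $s^3$, and the exponent 3 is optimal. For the cross-entropy loss, we bound both the InfoNCE loss and its excess over the best encoder by areas under the Bayes loss curve. Both bounds are asymptotically attained for all parameter values when fewer than half of the tokens are masked, and at every mask ratio for curves that level off. A downstream guarantee without a regularizer follows.

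## 1. Introduction

Two families of objectives dominate self-supervised learning. Contrastive methods (van den Oord et al., 2018) pull related views together and push unrelated views apart. Masked pretraining methods (Devlin et al., 2019; He et al., 2022) hide part of a sample and predict it from the rest. Both produce features that transfer well, so it is natural to ask how much of one objective is contained in the other.

Zhang et al. (2022, 2026) gave a partial answer. They call two unmasked views $x_1,x_1^+$ a positive pair when both complete the same masked view. Their main theorem (Zhang et al., 2026, Theorem 4, with the constant from its proof) states that a model $h=g\circ f$ with normalized outputs satisfies

$$
\mathcal L_{\rm MPT}(h)\ \ge\ \tfrac12\mathcal L_{\rm align}(h)-\varepsilon(g)+\tfrac12,\qquad \mathcal L_{\rm align}(h)=-\mathbb E\,h(x_1)^\top h(x_1^+), \tag{1}
$$

where $\varepsilon(g)$ is the autoencoding error of an assumed pseudo-inverse of the decoder.

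Alignment is only one of the two terms of a contrastive loss, and a constant model is perfectly aligned. To control the other term, Zhang et al. add a uniformity regularizer to the objective and assume a bi-Lipschitz decoder. For the cross-entropy loss used by BERT, they argue informally and prove no inequality.

In this paper, we bound the full contrastive loss by the plain MPT loss, for both kinds of target, and we construct examples that match the bounds. The paper proceeds as follows:

- In Section 2, we review earlier work, and in Section 3, we fix the setting.
- In Section 4, we replace the alignment loss in (1) by the InfoNCE loss and remove the autoencoding assumption. We then sharpen the bound to a cube law and show that its exponent is optimal.
- In Section 5, we prove two area laws for the cross-entropy loss, one for the contrastive loss and one for its excess, and we show that they are attained.
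- In Section 6, we derive a downstream guarantee from the second area law.

## 2. Related Work

We discuss the theory of MPT first and then the tools that we borrow.

*Theory of Masked Pretraining.* The closest work is that of Zhang et al. (2022, 2026), whose positive pairs we use. L. Wang et al. (2024) carry the alignment bound over to graph autoencoders and also add an explicit uniformity term. Kong et al. (2020) read the masked language modeling loss as an InfoNCE loss between a context and one token. That pairs an input with its target, whereas we pair the features of two inputs. Huang et al. (2025) add an InfoNCE loss between differently masked views to the training objective. Lee et al. (2021), S. Wang (2026) and Medina Moreira et al. (2026) study reconstruction under structural assumptions on the data or the prediction head. We know of no earlier assumption-free bound on the InfoNCE loss of mask-induced pairs.

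*Information-Theoretic Tools.* The splitting of InfoNCE into alignment and uniformity is due to T. Wang and Isola (2020), and its link to mutual information is standard (Poole et al., 2019). Oko et al. (2025) and Lin and Mei (2025) turn excess contrastive loss into downstream guarantees, and Section 6 follows their idea. Lemma 9 is the classical variational bound of rate-distortion theory (Blahut, 1972).

Our Bayes loss curve is equivalent to the information curve that Chen et al. (2025) and Lavenant and Zanella (2025) use to study masked diffusion samplers. Chen et al. also shape this curve with Reed–Solomon codes. Our area laws refine the classical inequality $H(W)\le H(W|A)+H(W|B)+I(A;B)$ (see Makarychev et al., 2002) by revealing random tokens one at a time, as in correlation rounding (Raghavendra and Tan, 2012).

## 3. Mathematical Formulation

All random variables take finitely many values, and logarithms are natural.

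*Views and Pairs.* A sample $\bar x$ has $K$ patches or tokens. An independent, uniformly random mask $m$ hides $n_2\ge1$ of them and leaves $n_1=K-n_2\ge1$ visible. The unmasked view $x_1$ and the masked view $x_2$ record their positions and have joint law $\mathcal M$. The encoder outputs $z=f(x_1)$, and the decoder sees $(z,m)$.

A positive pair $(x_1,x_1^+)\sim\mathcal A$ consists of two independent draws from $\mathcal M(\cdot\,|x_2)$, and $z^+=f(x_1^+)$. A negative $x_1^-$ is the unmasked view of an independent sample under the same mask. The mask alone therefore cannot separate positives from negatives.

*Contrastive Losses.* A critic $T$ scores pairs of views. Its InfoNCE loss is

$$
\mathcal L_{\rm NCE}(T)=-\mathbb E\,T(x_1,x_1^+)+\mathbb E_{x_1}\log\mathbb E_{x_1^-}e^{T(x_1,x_1^-)}.
$$

This is the limit of the usual loss with many negatives, after subtracting the logarithm of their number. For a vector-valued map $h$ and $\beta>0$, the standard critic gives

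$$
\mathcal L^\beta_{\rm NCE}(h)=\beta\,\mathbb E\|h(x_1)-h(x_1^+)\|^2+\mathbb E_{x_1}\log\mathbb E_{x_1^-}e^{-\beta\|h(x_1)-h(x_1^-)\|^2}. \tag{2}
$$

For normalized $h$, this is cosine-similarity InfoNCE at temperature $1/(2\beta)$.

The contrastive loss $\mathcal L_{\rm CL}(f)$ of an encoder is the infimum of $\mathcal L_{\rm NCE}(T)$ over critics that see only the two features and the mask. The best such critic is the log density ratio of $(z,z^+)$ given $m$, so

$$
\mathcal L_{\rm CL}(f)=-I(z;z^+|m).
$$

The identity encoder minimizes this loss. The excess contrastive loss of $f$ is thus

$$
\Delta(f)=I(x_1;x_1^+|m)-I(z;z^+|m).
$$

### 3.1 Pixel-wise Reconstruction

The target $\hat x_2$ is any vector-valued function of $x_2$, such as its normalized pixels. With $h(x_1)=g(z,m)$, put

$$
\mathcal L_{\rm MPT}(h)=\mathbb E\|h(x_1)-\hat x_2\|^2,\qquad V=\mathbb E\|\hat x_2-\mathbb E[\hat x_2|m]\|^2 .
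$$

We measure the diversity of the targets by their rate-distortion function and its conjugate:

$$
R(D)=\inf\{I(\hat x_2;W|m):\mathbb E\|\hat x_2-W\|^2\le D\},\qquad \Phi(\beta)=\inf_{D\ge0}\,[R(D)+\beta D].
$$

Neither depends on the model. The function $R$ is finite, convex and nonincreasing, and it is positive exactly on $[0,V)$.

### 3.2 Cross-Entropy Reconstruction

Here the decoder outputs a distribution $g_k(\cdot\,|z,m)$ for each hidden position $k$. The loss per token is

$$
\delta=\frac1{n_2}\,\mathbb E\sum_{k\text{ hidden}}-\log g_k(\bar x_k|z,m).
$$

Let $\pi$ be a uniformly random ordering of the positions, independent of $\bar x$. The *Bayes loss curve* is

$$
\ell_j=H(\bar x_{\pi_j}\,|\,\bar x_{\pi_1},\dots,\bar x_{\pi_{j-1}},\pi),\qquad 1\le j\le K .
$$

It is the least possible loss with $j-1$ visible tokens. Hence $\ell_1\ge\dots\ge\ell_K$, and $\delta\ge\ell_{n_1+1}\ge\ell_K$.

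## 4. Pixel-wise MPT Bounds the Whole Contrastive Loss

In Section 4.1, we strengthen (1) while keeping its form. In Section 4.2, we use the best decoder as a projection head and obtain a sharp nonlinear bound. The upper bounds of this section hold for any mask distribution. They also hold, with $m$ replaced by a constant, if the views do not record positions.

### 4.1 Reconstruction Implies Uniformity as Well as Alignment

A model that reconstructs diverse targets must have diverse outputs. The following theorem makes this quantitative.

**Theorem 1.** *For every data distribution, every model $h$ and every $\beta>0$,*

$$
\mathcal L_{\rm MPT}(h)\ \ge\ \frac1{3\beta}\Big[\mathcal L^\beta_{\rm NCE}(h)+\Phi(\beta/2)\Big]. \tag{3}
$$

*Comparison with the Alignment Bound.* The second term of (2) lies between $-H(x_1|m)$ and $0$, and $\Phi\ge0$. For normalized $h$, letting $\beta\to\infty$ in (3) therefore gives

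$$
\mathcal L_{\rm MPT}(h)\ge\tfrac23\big(1+\mathcal L_{\rm align}(h)\big).
$$

Since $1+\mathcal L_{\rm align}(h)\ge0$, this implies (1) with no pseudo-inverse. At finite $\beta$, the theorem also controls the negative pairs.

Under the decoder assumption of Zhang et al., the same conclusion holds in feature space, still with no regularizer.

**Corollary 2.** *Suppose that $L^{-1}\|z-z'\|^2\le\|g(z,m)-g(z',m)\|^2\le L\|z-z'\|^2$ for all $z,z',m$. Then*

$$
\mathcal L^\beta_{\rm NCE}(f)\le(2L+L^{-1})\,\beta\,\mathcal L_{\rm MPT}(h)-\Phi\big(\beta/(2L)\big).
$$

These bounds concern distances between outputs or features. They do not bound linear rank, so they are consistent with the dimensional collapse that Zhang et al. observe.

### 4.2 The Cube Law and Its Optimality

Contrastive methods usually apply a projection head before computing the loss. With a head, no assumption on the decoder is needed. We take the centered least-squares decoder as the head, with an inner-product critic:

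$$
p(x_1)=\mathbb E[\hat x_2|z,m]-\mathbb E[\hat x_2|m],\qquad T_{a,b}(x_1,x_1')=a\,p(x_1)^\top p(x_1')-b\,\|p(x_1')\|^2 .
$$

**Theorem 3 (Cube law).** *If $V>0$ and $\mathcal L_{\rm MPT}(h)\le(1-s)V$ with $0<s<1$, then for some $a,b\ge0$,*

$$
\mathcal L_{\rm CL}(f)\ \le\ \mathcal L_{\rm NCE}(T_{a,b})\ \le\ -R\big((1-s^3)V\big)\ <\ 0. \tag{4}
$$

The bound is informative as soon as the model beats the best predictor that sees only the mask. Since $1-s^3\le3(1-s)$, it also gives

$$
\mathcal L_{\rm CL}(f)\le-R\big(3\mathcal L_{\rm MPT}(h)\big)
$$

whenever $0<\mathcal L_{\rm MPT}(h)<V$. The features of a positive pair thus share enough information to describe the target at three times the model's error. Neither the cube nor the factor 3 can be improved.

**Theorem 4.** *Fix any $n_1,n_2\ge1$.*

*(a) Let $0<s<1$ and $s^3<v<1$. There are a data distribution and a model with $\mathcal L_{\rm MPT}(h)\le(1-s)V$ and*
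$$\inf_{a,b\in\mathbb R}\mathcal L_{\rm NCE}(T_{a,b})>-R((1-v)V).$$

*(b) Let $0<c<3$. There are a data distribution and a model with $0<\mathcal L_{\rm MPT}(h)<V$ and*
$$\mathcal L_{\rm CL}(f)>-R(c\,\mathcal L_{\rm MPT}(h)).$$

Part (a) says that $s^3$ is exact at every $s$ for the critics $T_{a,b}$. Part (b) concerns all critics. Because $1-s^c\le c(1-s)$ for $c\ge1$, it shows that no choice of head or critic makes (4) hold with an exponent below 3.

## 5. Cross-Entropy MPT Obeys an Area Law

The cross-entropy loss has no triangle inequality, and it scores each token separately, while a positive pair shares many tokens at once. We therefore need a different argument. Section 5.1 states the bounds, Section 5.2 shows that they are attained, and Section 5.3 treats a second kind of positive pair.

### 5.1 The Contrastive Loss and Its Excess

**Theorem 5 (Area laws).** *Let $\theta=\min\{2\delta,\ \ell_{n_2}+2(\delta-\ell_K)\}$. For every data distribution, mask ratio and model,*

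$$
\mathcal L_{\rm CL}(f)\ \le\ -\sum_{j=1}^{n_2}(\ell_j-\theta)_+ , \tag{5}
$$

$$
\Delta(f)\ \le\ \sum_{j=1}^{n_2}\min\{\ell_j-\ell_K,\ 2(\delta-\ell_K)\}. \tag{6}
$$

*The bound (6) also holds for the excess InfoNCE loss with any finite number of negatives.*

*Proof Sketch.* Reveal the hidden tokens in random order and track the conditional mutual information of $z$ and $z^+$. The $j$-th token lowers it by exactly $\ell_j-2a_j+b_j$. Here $a_j$ is the remaining entropy of that token given one feature, and $b_j$ is its remaining entropy given both. The training loss bounds every $a_j$ from above. After the last token the features are independent, so the last decrement is nonnegative. This bounds the last $b_j$ from below, and hence all of them. Appendix A.3 gives the full proof.

The sum in (5) is the area under the Bayes loss curve above height $\theta$. The sum in (6) is the area under the curve in a strip of height $2(\delta-\ell_K)$ above its floor $\ell_K$.

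The gap $\delta-\ell_K$ is the model's excess risk $\delta-\ell_{n_1+1}$ plus the data term $\ell_{n_1+1}-\ell_K$. If the curve has levelled off by $n_1$ visible tokens, the data term vanishes. In that case *every Bayes-optimal MPT encoder is an optimal contrastive encoder*.

Some data term is necessary. For uniform bit strings of even parity and $n_2\ge2$, a constant encoder is Bayes-optimal, yet $\Delta(f)=\log2$.

### 5.2 Both Area Laws Are Attained

The bounds are continuous and homogeneous in the losses, so it suffices to consider even integer multiples of a large unit.

**Theorem 6.** *Fix $n_1,n_2$, even integers $\lambda_1\ge\dots\ge\lambda_{n_2}\ge\lambda_K\ge0$, and an integer $d\ge\lambda_K$. Suppose that $n_1>n_2$, or that $\lambda_{\min\{n_1+1,n_2\}}=\lambda_K$. For each of (5) and (6), there are data distributions and models, indexed by primes $q\to\infty$, such that*

$$
\ell_j=(\lambda_j+o(1))\log q\quad(j\le n_2\text{ or }j=K),\qquad \delta=(d+o(1))\log q,
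$$

*and the two sides of the inequality differ by $o(\log q)$.*

When fewer than half of the tokens are masked, as in BERT, both bounds are thus optimal for all values of the quantities that appear in them.

As an example, take $n_1>n_2$, $\lambda_1=\dots=\lambda_{n_2}=2$ and $\lambda_K=d=1$. The model is asymptotically Bayes-optimal and halves the context-free loss $\ell_1$, but its positive pairs share only $o(\ell_1)$ information. In contrast, (5) guarantees at least $\ell_1-2\delta$ once $\delta<\ell_1/2$.

For $n_2>n_1$ and an arbitrary curve, the inequality $\ell_{n_2}\le\delta$ gives $\theta-\ell_K\le3(\delta-\ell_K)$. Appendix B.4 shows that the threshold in (5) cannot be lowered below $\delta$. Its height above the floor is then optimal up to a factor 3.

### 5.3 Two Masks of the Same Sample

If $x_2$ identifies the sample, as it usually does in a finite data set, then $x_1^+=x_1$. Inequality (1) then says nothing, while (4) and (5) bound the entropy of the features from below. Our argument also covers the pairs used in practice, which come from masking one sample twice.

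**Theorem 7.** *Let $(m,m')$ be uniform among pairs of masks that each hide $n_2$ positions and have exactly $r_0$ hidden positions in common. Let $z,z'$ be the features of the two unmasked views of one sample. Then*

$$
I(z;z'|m,m')\ \ge\ \sum_{j=1}^{r_0}\big(\ell_j-\ell_K-2(\delta-\ell_K)\big)_+ .
$$

Averaging over $r_0$ covers two independent masks.

## 6. A Downstream Guarantee without Regularization

Assign a label $y(\cdot)$ to each sample and each view, and let

$$\alpha=\max_{i=1,2}\Pr[y(x_i)\ne y(\bar x)].$$

Define a projection head and a classifier built from prior-weighted class means:

$$
\phi(x_1)=\Big(\mathcal M(x_2|z,m)\big/\sqrt{\mathcal M(x_2)}\Big)_{x_2},\qquad
\hat y(x_1)=\arg\max_c\ \phi(x_1)^\top\,\mathbb E_{x_1'\sim\mathcal M}\big[\mathbf 1\{y(x_1')=c\}\,\phi(x_1')\big].
$$

**Theorem 8.** *Every model with cross-entropy loss $\delta$ satisfies*

$$
\Pr[\hat y(x_1)\ne y(\bar x)]\ \le\ 17\alpha+4\sum_{j=1}^{n_2}\min\{\ell_j-\ell_K,\ 2(\delta-\ell_K)\}.
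$$

The bound tends to $17\alpha$ as $\delta\to\ell_K$. Unlike Theorem 9 of Zhang et al. (2026), it has no regularizer, decoder assumption or additive constant. The two results are not directly comparable: ours concerns cross-entropy, uses a high-dimensional nonlinear head, and counts the label error of both views.

## 7. Conclusion

We showed that masked reconstruction alone controls both terms of the contrastive loss. The trade-off is a cube law for pixel targets and an area law for tokens, and explicit examples match both. All results concern population losses.

Three cases remain open. For pixel targets, we do not know the best bound at a fixed $s$ when the critic is unrestricted. For tokens, we do not know the exact bounds for a fixed small vocabulary. We also do not know them at mask ratios of at least one half when the curve has not levelled off.

## Appendix A. Proofs

### A.1 Proof of Theorem 1 and Corollary 2

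**Lemma 9.** *For any finitely supported distributions $\nu_m$ and any $\beta\ge0$,*
$$\mathbb E\log\mathbb E_{w\sim\nu_m}e^{-\beta\|\hat x_2-w\|^2}\le-\Phi(\beta).$$

*Proof.* Given $(\hat x_2,m)$, draw $W$ with probability proportional to $\nu_m(w)e^{-\beta\|\hat x_2-w\|^2}$. The negative of the left side equals

$$
\mathbb E\,{\rm KL}\big({\rm law}(W|\hat x_2,m)\,\|\,\nu_m\big)+\beta\,\mathbb E\|\hat x_2-W\|^2 .
$$

The first term is at least $I(\hat x_2;W|m)$, so the sum is at least $\Phi(\beta)$. ∎

Write $h,h^+,h^-$ for the outputs on $x_1,x_1^+,x_1^-$. Given $x_2$, the vectors $h,h^+$ are independent and identically distributed, and $\hat x_2$ is constant. Hence

$$
\mathbb E\|h-h^+\|^2=2\,\mathbb E\|h-\mathbb E[h|x_2]\|^2\le2\mathcal L_{\rm MPT}(h). \tag{7}
$$

Next, $\|h-h^-\|^2\ge\frac12\|\hat x_2-h^-\|^2-\|\hat x_2-h\|^2$. Lemma 9, with $\nu_m$ the law of $h^-$ given $m$, yields

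$$
\mathbb E\log\mathbb E_{x_1^-}e^{-\beta\|h-h^-\|^2}\le\beta\,\mathcal L_{\rm MPT}(h)-\Phi(\beta/2). \tag{8}
$$

Adding $\beta$ times (7) to (8) proves Theorem 1.

For Corollary 2, we have $\|z-z^+\|^2\le L\|h-h^+\|^2$ and $\|z-f(x_1^-)\|^2\ge\|h-h^-\|^2/L$. Now apply (7), and (8) with $\beta/L$ in place of $\beta$. ∎

### A.2 Proof of Theorem 3

Let $Y=\hat x_2-\mathbb E[\hat x_2|m]$, so that $p=\mathbb E[Y|z,m]$. Define $\gamma\le1$ by $\mathbb E\|p\|^2=\gamma V$. The conditional mean is the best decoder, so

$$(1-\gamma)V=\mathbb E\|Y-p\|^2\le\mathcal L_{\rm MPT}(h),$$

and therefore $\gamma\ge s$.

Conditional independence gives $\mathbb E\,p^\top p^+=\mathbb E\|\mathbb E[p|x_2]\|^2$. By Cauchy–Schwarz,

$$
\gamma V=\mathbb E\,p^\top Y=\mathbb E\big[\mathbb E[p|x_2]^\top Y\big]\le\big(V\,\mathbb E\,p^\top p^+\big)^{1/2}.
$$

Thus $\mathbb E\,p^\top p^+\ge\gamma^2V$, and

$$
\mathbb E\|p-\gamma p^+\|^2=\gamma V-2\gamma\,\mathbb E\,p^\top p^++\gamma^3V\le(\gamma-\gamma^3)V. \tag{9}
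$$

Take the critic $T=-\beta\|p(x_1)-\gamma p(x_1')\|^2$. A term depending only on $x_1$ cancels in the loss, so $T$ has the same loss as $T_{a,b}$ with $a=2\beta\gamma$ and $b=\beta\gamma^2$.

Put $F_m(y)=\log\mathbb E_{x_1^-}e^{-\beta\|y-\gamma p(x_1^-)\|^2}$. The function $F_m(y)+\beta\|y\|^2$ is a log-sum-exp of affine functions, so it is convex. Apply Jensen's inequality given $(z,m)$. Then apply Lemma 9, with $\nu_m$ the law of $\mathbb E[\hat x_2|m]+\gamma p(x_1^-)$ given $m$. This gives

$$
\mathbb E F_m(p)\le\mathbb E F_m(Y)+\beta(1-\gamma)V\le\beta(1-\gamma)V-\Phi(\beta).
$$

Together with (9), and with $D=(1-s^3)V$,

$$
\mathcal L_{\rm NCE}(T)\le\beta(1-\gamma^3)V-\Phi(\beta)\le\beta D-\Phi(\beta).
$$

Since $D>0$, the convex nonincreasing function $R$ has a subgradient $-\beta\le0$ at $D$. For this $\beta$ we have $\Phi(\beta)=R(D)+\beta D$. Finally, $R(D)>0$ because $D<V$. ∎

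### A.3 Proof of Theorem 5

Let $\pi$ list the hidden positions in uniformly random order, followed by the visible positions in uniformly random order, using fresh randomness. Then $\pi$ is a uniform permutation independent of $\bar x$. Put $t_j=\bar x_{\pi_j}$. For $1\le j\le n_2$ and $0\le r\le n_2$, define

$$
a_j=H(t_j|t_{<j},z,\pi),\qquad b_j=H(t_j|t_{<j},z,z^+,\pi),\qquad J_r=I(z;z^+|t_{\le r},\pi).
$$

Then $J_0=I(z;z^+|m)$. Also $J_{n_2}=0$, because the two views are independent given $x_2$.

Replacing $z$ by $z^+$ does not change $a_j$. Expanding $I(z;z^+,t_j|t_{<j},\pi)$ by the chain rule in both orders gives

$$
J_{j-1}-J_j=I(z;t_j|t_{<j},\pi)-I(z;t_j|z^+,t_{<j},\pi)=\ell_j-2a_j+b_j. \tag{10}
$$

We next bound $a_j$ and $b_j$. The position $\pi_j$ is uniform among the hidden positions, and cross-entropy dominates entropy. Hence $a_j\le H(t_j|z,\pi)\le\delta$. Given $\pi$, the pair $(t_{<j},z)$ is a function of the tokens other than $t_j$. Hence $a_j\ge\ell_K$.

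Conditioning on all the other hidden tokens can only lower $b_j$. Exchanging $\pi_j$ and $\pi_{n_2}$ preserves the joint law of $(\pi,\bar x,m,x_1^+)$, so the lowered value equals $b_{n_2}$. Moreover, (10) at $j=n_2$ reads $\ell_{n_2}-2a_{n_2}+b_{n_2}=J_{n_2-1}\ge0$. Therefore

$$
b_j\ge b_{n_2}\ge(2\ell_K-\ell_{n_2})_+ .
$$

*Proof of (5).* Note that $\theta=2\delta-(2\ell_K-\ell_{n_2})_+$. Summing (10) and using $J_r\ge0$ gives $J_0\ge\sum_{j\le r}(\ell_j-\theta)$ for every $r\le n_2$. Since the curve is nonincreasing, we can choose $r$ to include exactly the positive terms.

*Proof of (6).* Let $a_j^*,b_j^*,J_r^*$ be the same quantities for the identity encoder. Then $a_j^*\ge\ell_K$ and $b_j^*\le b_j$. Data processing along $x_1-x_2-x_1^+$ gives

$$
J_r^*\le I(x_1;x_2|t_{\le r},\pi)=\sum_{r<j\le n_2}(\ell_j-a_j^*)\le\sum_{r<j\le n_2}(\ell_j-\ell_K).
$$

Applying (10) to both encoders, we get

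$$
\begin{aligned}
\Delta(f)&=\sum_{j\le r}\big[2(a_j-a_j^*)-(b_j-b_j^*)\big]+J_r^*-J_r\\
&\le2r(\delta-\ell_K)+\sum_{r<j\le n_2}(\ell_j-\ell_K).
\end{aligned}
$$

Take $r$ to be the number of $j\le n_2$ with $\ell_j-\ell_K>2(\delta-\ell_K)$.

*Finitely many negatives.* Define

$$
e^{T_f(x_1,x_1')}=\frac{\Pr[z=f(x_1),\,z^+=f(x_1')\,|\,m]}{\Pr[z=f(x_1)|m]\ \Pr[z=f(x_1')|m]},\qquad
Q(x_1,x_1')=\mathcal M(x_1)\,\mathcal M(x_1'|m)\,e^{T_f(x_1,x_1')},
$$

where $m$ is the mask of $x_1$. Then $Q$ is a probability law with first marginal $\mathcal M$, and

$$
{\rm KL}(\mathcal A\|Q)=I(x_1;x_1^+|m)-\mathbb E_{\mathcal A}T_f=\Delta(f). \tag{11}
$$

Place the positive in a uniformly random slot among independent negatives. The InfoNCE loss of a critic is the cross-entropy of its softmax as a prediction of that slot. Its infimum over all critics is the loss of the true posterior. The softmax of $T_f$ is the posterior that would result if the pair were drawn from $Q$.

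The excess loss of $T_f$ is therefore the expected KL divergence between these two posteriors. By the chain rule, it is at most the divergence between the two joint laws of slot and views, which equals (11). ∎

### A.4 Proof of Theorem 7

Let $\pi$ list the $r_0$ commonly hidden positions first, in random order. Condition on $(\pi,m,m')$ throughout, and define $a_j,b_j,J_r$ as above with $z'$ in place of $z^+$. By symmetry between the two masks, (10) holds for $j\le r_0$.

Given $m$, the position $\pi_j$ is uniform among those hidden by $m$, so $a_j\le\delta$. Now $z$, $z'$ and $t_{<j}$ are all functions of tokens other than $t_j$, so $b_j\ge\ell_K$. Hence $J_0\ge\sum_{j\le r}(\ell_j-2\delta+\ell_K)$ for every $r\le r_0$. Choose $r$ to include exactly the positive terms. ∎

### A.5 Proof of Theorem 8

Bayes' rule gives $Q(x_1,x_1')=\mathcal M(x_1)\mathcal M(x_1')\,\phi(x_1)^\top\phi(x_1')$. The score of class $c$ is therefore $Q(y(x_1')=c\,|\,x_1)$.

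Let $E$ be the event that the two views of a pair have different labels. If $\hat y(x_1)\ne y(x_1)$, then $Q(E|x_1)\ge1/2$. Thus

$$\Pr[\hat y(x_1)\ne y(\bar x)]\le\alpha+2Q(E).$$

We have $\mathcal A(E)\le2\Pr[y(x_1)\ne y(x_2)]\le4\alpha$. The standard bound of Hellinger distance by KL divergence, together with (11), gives

$$
\big(\sqrt{Q(E)}-\sqrt{\mathcal A(E)}\big)^2\le\sum\big(\sqrt Q-\sqrt{\mathcal A}\big)^2\le\Delta(f).
$$

So $Q(E)\le8\alpha+2\Delta(f)$, and (6) completes the proof. ∎

## Appendix B. Analysis of the Extremal Models

### B.1 Realizing a Channel by Masking

Let $(Y,U)$ be any pair with $Y$ a random vector, and let $\eta>0$. We can write $U=F(Y,\xi)$, where $\xi$ is real, independent of $Y$, and has mean 0 and variance $\eta$. To see this, draw a value of $U$ for every possible value of $Y$, toss one extra coin, label the outcomes by distinct reals, and rescale.

Define the patches by $\bar x_k=n_2^{-1/2}(Y,\xi_k)$, with independent copies $\xi_k$. Let $\hat x_2$ be the concatenation of the hidden patches. Let $z=F(Y,\xi_k)$ for the first visible position $k$, and let the decoder be the conditional mean.

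The target is an isometric copy of $Y$ plus orthogonal noise of variance $\eta$, and this noise is independent of $(Y,z,m)$. Consequently:

- $(Y,z,z^+)$ is independent of $m$, and $z,z^+$ are independent draws of $U$ given $Y$.
- $V=\mathbb E\|Y-\mathbb EY\|^2+\eta$ and $\mathcal L_{\rm MPT}(h)=\mathbb E\|Y-\mathbb E[Y|U]\|^2+\eta$.
- The head $p$ is an isometric copy of $\mathbb E[Y|z]-\mathbb EY$.
- $R\ge R_Y$, where $R_Y$ is the rate-distortion function of $Y$.

For the last item, project any admissible $W$ onto the copy of the space of $Y$ and call the result $W'$. Distortion does not increase, and $I(\hat x_2;W|m)\ge I(Y;W'|m)\ge I(Y;W')$.

### B.2 Proof of Theorem 4(a)

Choose a rational $s_0=k/n$ with $s<s_0<v^{1/3}$. Choose $\eta>0$ with $s(1+\eta)\le s_0$ and $v-\eta>s_0^3$. For $|t|\le1$, let

$$
\kappa(t)=\sup_{\lambda\in\mathbb R}(\lambda t-\log\cosh\lambda)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)} .
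$$

This equals $\log2$ minus the entropy of a random sign with mean $t$. It is convex and increasing as a function of $t^2$. Its tangent at $s_0^2$ therefore gives constants $C>0$ and $c_0\ge0$ such that

$$
\kappa(t)+c_0\ge Ct^2,\qquad\text{with equality at }t=s_0. \tag{12}
$$

*The source.* Let $N$ be large and $M=\lceil e^{Nc_0}\rceil$. A block is a unit vector $B=N^{-1/2}e_G\otimes\epsilon$, where $(G,\epsilon)$ is uniform on $\{1,\dots,M\}\times\{\pm1\}^N$ and $e_G$ is a standard basis vector. Let $Y=n^{-1/2}(B_1,\dots,B_n)$ with independent blocks. Let $U$ consist of an independent uniform $k$-subset $S\subseteq\{1,\dots,n\}$ and the blocks indexed by $S$.

Appendix B.1 gives $V=1+\eta$ and $\mathcal L_{\rm MPT}(h)=1-s_0+\eta\le(1-s)V$.

*The rate.* Consider any law $\mu$ of $(G,\epsilon)$. Put $w_i=\mu(G=i)$ and $t_i=\mathbb E_\mu[\epsilon|G=i]$. Subadditivity of entropy gives

$$
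{\rm KL}(\mu\|{\rm uniform})\ge\log M-H(w)+\sum_iw_i\sum_{l=1}^N\kappa(t_{il}).
$$

Fano's inequality gives $H(w)\le\log2+(1-\max_iw_i)\log M$. Also $\max_iw_i\ge\sum_iw_i^2$ and $w_i\ge w_i^2$. By (12) and $\log M\ge Nc_0$, the divergence is at least

$$
\sum_iw_i^2\Big[\log M+\sum_l\kappa(t_{il})\Big]-\log2\ \ge\ C\sum_iw_i^2\|t_i\|^2-\log2\ =\ NC\|\mathbb E_\mu B\|^2-\log2 .
$$

Apply this to the law of each block given $W$. Since the blocks are independent,

$$I(Y;W)\ge\sum_iI(B_i;W)\ge nNC\,\mathbb E\|\mathbb E[Y|W]\|^2-n\log2.$$

Distortion at most $D$ forces $\mathbb E\|\mathbb E[Y|W]\|^2\ge1-D$. Hence

$$
R((1-v)V)\ge nNC(v-\eta)-n\log2. \tag{13}
$$

*The critic.* The head $p$ is $Y$ with the blocks outside $S$ set to zero. Its squared norm is the constant $s_0$, so $b$ has no effect on the loss. Also $\mathbb E\,p^\top p^+=\mathbb E|S\cap S^+|/n=s_0^2$.

Put $\lambda=a/(nN)$ and fix $x_1$. With probability at least $2^{-n}M^{-k}$, a negative has the same set $S$ and the same indices $G$ on $S$. Given this event, $a\,p^\top p^-$ is $\lambda$ times a sum of $kN$ independent uniform signs. Restricting the inner expectation to this event gives

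$$
\begin{aligned}
-\mathcal L_{\rm NCE}(T_{a,b})&\le n\log2+k\log M+kN(\lambda s_0-\log\cosh\lambda)\\
&\le2n\log2+kN\big(c_0+\kappa(s_0)\big)\\
&=2n\log2+nNCs_0^3 .
\end{aligned}
$$

For large $N$, this is smaller than the right side of (13), uniformly in $a$ and $b$. ∎

### B.3 Proof of Theorem 4(b)

Let $U$ be a uniform sign. Independently, let $Y=0$ with small probability $\omega$, and $Y=U$ otherwise. Appendix B.1 with $\eta=\omega^2$ gives $\mathcal L_{\rm MPT}(h)=\omega$ and $V=1-\omega+\omega^2$.

The feature $z^+$ is obtained from the uniform sign $z$ by flipping it with probability $\omega/2$. With $\Lambda=\log(1/\omega)$, this gives

$$
-\mathcal L_{\rm CL}(f)\le\log2-\omega\Lambda/2. \tag{14}
$$

Choose $\zeta\in(0,1)$ with $c'=c/(1-\zeta)^2<3$. Suppose that $\mathbb E(Y-W)^2\le c\omega$, and let $E=\{\,||W|-1|\le\zeta\,\}$. Then $\Pr(E^c)\le\omega+c\omega/\zeta^2$.

Put $\omega_0=\Pr(E,\,Y=0)$ and $\omega_1=\Pr(E,\,Y=-{\rm sign}\,W)$. The distortion bound gives $\omega_0+4\omega_1\le c'\omega$. Since $\omega_0\le\omega$, we get $\omega_0+\omega_1\le(3+c')\omega/4$.

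We now predict $Y$ from $W$. On $E$, give probability $1-2\omega$ to ${\rm sign}\,W$ and $\omega$ to each other value. On $E^c$, use the uniform law on $\{-1,0,1\}$. The cross-entropy of this prediction shows that

$$H(Y|W)\le(3+c')\,\omega\Lambda/4+O(\omega),$$

uniformly in $W$. Since $H(Y)\ge(1-\omega)\log2+\omega\Lambda$,

$$
R(c\omega)\ge\log2-\frac{c'-1}4\,\omega\Lambda-O(\omega).
$$

As $(c'-1)/4<1/2$, this exceeds the right side of (14) for small $\omega$. ∎

### B.4 Proof of Theorem 6

A *word of dimension $r$* is the list of values at $1,\dots,K$ of a uniformly random polynomial of degree less than $r$ over $\mathbb F_q$, where $q>K$. Any $r$ of its entries are independent and uniform, and they determine the word.

For (5), take $u=\min\{\lambda_K,\lambda_{n_2}-\lambda_K\}$. For (6), take $u=0$. The hypothesis forces $u=0$ unless $n_1>n_2$. Put

$$
\mu=\lambda_K+u,\qquad\theta_0=\mu+2(d-\lambda_K),\qquad r(t)=\#\{j\le n_2:\lambda_j\ge t\}.
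$$

Both $\mu$ and $\theta_0$ are even. By the hypothesis, $r(t)\le\min\{n_1,n_2\}$ for all $t>\mu$.

*Tags.* Choose a prime $q_0>K$ with $q_0\to\infty$ and $\log q_0=o(\log q)$. Let $P$ be a uniformly random polynomial of degree at most $n_2$ over $\mathbb F_{q_0}$. Token $k$ carries the tag $P(k)$, as in the secret sharing scheme of Shamir (1979).

If $n_1>n_2$, let $\sigma=P(0)$. Otherwise, let $\sigma$ be the tag at the first visible position. In both cases $\sigma$ is a function of $x_1$. Given $m$, it is uniform and independent of the hidden tags. We regard $\sigma\in\{0,\dots,q_0-1\}$ as an element of $\mathbb F_q$.

*The data.* Besides its tag, token $k$ contains the $k$-th entries of the following blocks. All the words used are independent of each other and of $P$.

- *Noise:* $\lambda_K-u$ words of dimension $K$.
- *Secret pairs:* $u$ pairs $(A,B)=(C-\sigma B,\,B)$, where $C$ has dimension $n_2$ and $B$ has dimension $K$.
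- *Levels:* one word of dimension $r(t)$ for each integer $\mu<t\le\lambda_1$.

Conditioning on $P$ changes each $\ell_j$ by at most $K\log q_0=o(\log q)$. Given $P$, a secret pair is equivalent to $(C,B)$ at each position. A word of dimension $r$ contributes $\mathbf 1\{j\le r\}\log q$ to $\ell_j$. For $j\le n_2$, the total in units of $\log q$ is

$$(\lambda_K-u)+2u+(\lambda_j-\mu)=\lambda_j.$$

For $j=K$, it is $(\lambda_K-u)+u=\lambda_K$. So the curve is as required.

*The encoder.* Group the levels $\mu<t\le\min\{\theta_0,\lambda_1\}$ into consecutive pairs $(A,B)$. The two words of such a pair have the same dimension, because the $\lambda_j$ are even. The feature $z$ stores:

- the value $\sigma$;
- the word $A+\sigma B$, for every secret pair and every pair of levels;
- every level $t>\theta_0$ in full.

Each stored word has dimension at most $\min\{n_1,n_2\}$. So $z$ can be computed from $x_1$, and also from $(\sigma,x_2)$.

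Given $z$, a token is determined by its tag, its noise entries and one entry from each pair. There are at most $u+d-\lambda_K$ pairs. The best decoder therefore has loss at most $d\log q+\log q_0$. Mixing this decoder with a point mass moves the loss continuously to infinity and leaves $f$ unchanged. We may thus arrange $\delta=(d+o(1))\log q$.

*The shared information.* Fix $m$. Restricted to the hidden positions, a secret pair is uniform on $\mathbb F_q^{2n_2}$, whatever the value of $\sigma$. Hence the $\mathbb F_q$-entries of $x_2$ are independent of $P$, and $\sigma$ is independent of $x_2$. Let $\sigma^+$ be the corresponding value for $x_1^+$. Then $\sigma,\sigma^+,x_2$ are mutually independent, and $z^+$ is the same function of $(\sigma^+,x_2)$ as $z$ is of $(\sigma,x_2)$.

On the hidden positions, each pair $(A,B)$ is uniform on the square of a linear space, independently of all other pairs and levels. If $\sigma\ne\sigma^+$, the map

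$$(A,B)\mapsto(A+\sigma B,\ A+\sigma^+B)$$

is a bijection of that square, so its two components are independent. Given such $\sigma,\sigma^+$, the information shared by $z$ and $z^+$ is therefore exactly the entropy of the levels stored in full:

$$
\sum_{t>\theta_0}r(t)\log q=\sum_{j\le n_2}(\lambda_j-\theta_0)_+\log q .
$$

The event $\sigma=\sigma^+$ has probability $1/q_0$, and on it the shared information is at most $n_2\lambda_1\log q$. Removing the conditioning on $(\sigma,\sigma^+)$ adds at most $2\log q_0$. Therefore

$$
I(z;z^+|m)\le\Big(\sum_{j\le n_2}(\lambda_j-\theta_0)_++o(1)\Big)\log q. \tag{15}
$$

*Equality in (5).* For the first choice of $u$, we have $\theta_0=\min\{2d,\ \lambda_{n_2}+2(d-\lambda_K)\}$. So (15) matches (5).

*Equality in (6).* Let $u=0$. Every level is a function of $x_1$ and also a function of $x_2$, so it is the same in $x_1$ and $x_1^+$. Hence

$$I(x_1;x_1^+|m)\ge\sum_{j\le n_2}(\lambda_j-\lambda_K)\log q.$$

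Subtracting (15), with $\theta_0=\lambda_K+2(d-\lambda_K)$, gives

$$
\Delta(f)\ge\Big(\sum_{j\le n_2}\min\{\lambda_j-\lambda_K,\ 2(d-\lambda_K)\}-o(1)\Big)\log q,
$$

which matches (6). ∎

*Arbitrary Curves with $n_2>n_1$.* Take integers $\lambda_1\ge\dots\ge\lambda_K\ge0$ and $\lambda_{n_1+1}\le d<\lambda_1$. Use no tags, and take one independent word of dimension $\#\{j\le K:\lambda_j\ge t\}$ for each $1\le t\le\lambda_1$. Let $z$ store the words with $t>d$, which have dimension at most $n_1$. Then $\ell_j=\lambda_j\log q$, the best decoder has $\delta=d\log q$, and $z^+=z$. Thus

$$I(z;z^+|m)=\sum_{j\le n_2}(\ell_j-\delta)_+>0,$$

so (5) fails for every threshold below $\delta$.

## References

R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 1972.

S. Chen, K. Cong and J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.

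J. Devlin, M.-W. Chang, K. Lee and K. Toutanova. BERT: Pre-training of deep bidirectional transformers for language understanding. *NAACL*, 2019.

K. He, X. Chen, S. Xie, Y. Li, P. Dollár and R. Girshick. Masked autoencoders are scalable vision learners. *CVPR*, 2022.

T. Huang et al. Learning mask invariant mutual information for masked image modeling. arXiv:2502.19718, 2025.

L. Kong et al. A mutual information maximization perspective of language representation learning. *ICLR*, 2020.

H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint, 2025.

J. D. Lee, Q. Lei, N. Saunshi and J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. *NeurIPS*, 2021.

L. Lin and S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.

K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. *Communications in Information and Systems*, 2002.

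J. Medina Moreira, L. Bardone and L. Zdeborová. The hidden advantage of mask resampling: A theory of masked autoencoders. arXiv:2610.01578, 2026.

K. Oko, L. Lin, Y. Cai and S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. Preprint, 2025.

B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

L. Wang et al. Rethinking graph masked autoencoders through alignment and uniformity. arXiv:2402.07225, 2024.

S. Wang. Learning representations through token prediction: Geometry, approximation, and downstream guarantees. arXiv:2608.30072, 2026.

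T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

Q. Zhang, Y. Wang and Y. Wang. How mask matters: Towards theoretical understandings of masked autoencoders. *NeurIPS*, 2022.

Q. Zhang, R. Zhou, Y. Wang and Y. Wang. A theoretical framework for masked pretraining (MPT). *Journal of Machine Learning Research*, 27, 2026. arXiv:2609.06460.
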